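\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\SetKwInOut{Input}{input}
\SetKwInOut{Output}{output}
\SetArgSty{textnormal}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}{Problem}

\newcommand{\cl}{\operatorname{cl}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\qie}{\textup{\textsc{QieBlockSizes}}}
\newcommand{\pbs}{\textup{\textsc{PeelBlockSizes}}}
\newcommand{\peel}{\textup{\textsc{Peel}}}

\title{Counting Transactions Faster than Quick Inclusion-Exclusion}
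\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fitting a maximum entropy model to the frequencies of $k$ itemsets is largely a counting problem. The itemsets split the possible transactions into $v$ blocks, and we need the weight of each. Mampaey, Vreeken, and Tatti obtain these weights with $O(vk)$ subtractions. The task is M\"obius inversion on a lattice with $v$ elements and $k$ generators, for which the same bound is due to Bj\"orklund et al.

We improve this bound in two ways. First, if the itemsets are processed in random order, the expected number of subtractions is $O(vk\log\log v/\log k)$. This is optimal up to a constant factor, among programs obtained by inverting an addition circuit, whenever $\log v\ge(\log k)^{2+\epsilon}$. Second, if $v\le k^t$ for an integer $t\ge2$, a new algorithm called \pbs{} needs only $O(vk^{1-1/(2t)}\log v)$ expected steps, bookkeeping included. In the same model, the saving $1/(2t)$ in the exponent cannot be raised above $1/(t+1)$.

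Neither upper bound assumes anything about how the itemsets overlap. Together, the results show that in this model the worst-case cost is $o(vk)$ exactly when $\log v=k^{o(1)}$, and is smaller than $vk$ by a power of $k$ exactly when $v=k^{O(1)}$.
\end{abstract}

\section{Introduction}

A probabilistic model of binary data is only useful if we can query it. For a model built from itemset frequencies, a query is a sum over all possible transactions, of which there are far too many to list. Fortunately, the model cannot tell most of them apart.

Consider a shop in which we track the purchases of \emph{bread} with \emph{butter}, \emph{butter} with \emph{jam}, and \emph{bread} with \emph{jam}. Three patterns could separate eight kinds of baskets. Here there are only five, since a basket with two of the patterns also has the third. We call such a kind a \emph{block}. The more the patterns overlap, the further the number of blocks $v$ can drop below the $2^k$ that $k$ patterns allow.

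The \textsc{mtv} algorithm of \citet{mvt} summarizes data with a maximum entropy model, and performs its inference on these blocks. Its central subroutine, \qie{}, finds the sizes of all blocks by making one pass over them for each itemset. Their correctness theorem for this subroutine shows that $vk$ subtractions always suffice. When item frequencies are part of the model, the same computation is needed for changing weights while the model is fitted.

If all $2^k$ blocks occur, every pass does useful work on half of them. The reason for using blocks, however, is that there are often far fewer. In this paper we show that a small number of blocks by itself forces a lower cost \emph{per block}, and we determine how much lower.

Our first result (Theorem~\ref{thm:shuffle}) is that shuffling the itemsets reduces the expected number of subtractions to
\[
 O\Bigl(vk\,\frac{\log\log v}{\log k}\Bigr).
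\]
Since $v\le 2^k$, this is never worse than $O(vk)$. Our second result (Theorem~\ref{thm:main}) is an algorithm that, for $v\le k^t$ and an integer $t\geq 2$, takes
\[
 O\bigl(v\,k^{1-1/(2t)}\log v\bigr)
\]
expected steps in total. It thus saves a power of $k$ on every partition of polynomial size.

We complement these with lower bounds (Theorem~\ref{thm:lower}) in a model that contains both \qie{} and our algorithm. The first bound is tight up to a constant factor once $\log v\ge(\log k)^{2+\epsilon}$. For the second, the best possible saving in the exponent lies between $1/(2t)$ and $1/(t+1)$. We leave this last gap open.

We review earlier work in Section~\ref{sec:related} and fix notation in Section~\ref{sec:prel}. Section~\ref{sec:model} introduces the computational model, and Section~\ref{sec:problem} states our problems in it. The algorithms follow in Section~\ref{sec:algo} and the lower bounds in Section~\ref{sec:lower}. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss the results and conclude. Two longer proofs are given in the Appendix.

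\section{Related Work}\label{sec:related}

Computing block sizes is an instance of M\"obius inversion on a finite lattice. Known methods either apply to all lattices, or exploit the structure of a particular family.

\subsection{General Approaches}

The first version of \textsc{mtv} used $O(v^2)$ operations \citep{mtv11}. \citet{mvt} lowered this to $O(vk)$ operations, or $O(vk\log v)$ time including lookups, by extending the Quick Inclusion-Exclusion of \citet{cg}. For the full subset lattice the method goes back to \citet{yates}.

The closest work is that of \citet{bhk}, who give circuits of size $O(vk)$ for the zeta and M\"obius transforms of any lattice with $v$ elements and $k$ join-irreducibles. Their algorithm is essentially the transpose of \qie{}, and they observe that on a chain its cost depends strongly on the order of the generators. \citet{psp} use $O(vw)$ operations on any poset of width $w$. In our setting $w\ge v/(k+1)$, so this gives no improvement once $v\ge k^2$. To our knowledge, $O(vk)$ was the best general bound throughout that range.

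\subsection{Structured Approaches}

\citet{kennes} showed that a program that only adds needs at least one operation per covering pair of the lattice. \citet{kkw} attain this number on semimodular lattices by choosing the order of the generators, and more generally on posets with suitable edge labelings. There are at most $vk$ covering pairs, and also at most $O(v^{3/2})$ \citep[see][]{br,mss}.

With cancellation and scalar multiplication, one can go below the bound of Kennes on some highly symmetric lattices. \citet{pw} do so for subspace lattices. For the full subset lattice, circuits of size $2^kk^{1/2+o(1)}$ have recently been reported; see \citet[Theorem~E]{tomar} and the preprints cited there. These results do not cover arbitrary itemset collections.

\subsection{Decomposing Set Families}

We use several known ideas. Lemma~\ref{lem:sample} is the $\epsilon$-net argument \citep{hw}, applied to closures as in the sampling algorithms of \citet{clarkson}. The partition in Lemma~\ref{lem:peel} is the block decomposition that \citet{mss}, building on \citet{tv}, use to store lattices. The idea of representing an element in a part by its join with the header comes from there as well. A similar removal of maximal frequent sets underlies the spread approximations of \citet{kz}. What we add is a recursion that alternates this partition with branching on single generators, which the sampling step makes affordable. Our hard instances are built from the polynomials of \citet{rs} and the checksums of \citet{gs}.

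\section{Preliminaries and Notation}\label{sec:prel}

We write $[k]=\{1,\dots,k\}$ and $x+i=x\cup\{i\}$. The base of $\log$ is 2.

Let $\cC=\{X_1,\dots,X_k\}$ be distinct itemsets over $N$ items. The \emph{closure} of $g\subseteq[k]$ is
\[
 \cl(g)=\Bigl\{i\in[k] \Bigm| X_i\subseteq\bigcup_{j\in g}X_j\Bigr\},
\]
and $\cL$ denotes the family of sets $x$ with $\cl(x)=x$. This family is a \emph{closure system}: it contains $[k]$ and is closed under intersection. The set $\cl(g)$ is its least member containing $g$. For $x,y\in\cL$, we say that $y$ \emph{covers} $x$ if $x\subsetneq y$ and no member of $\cL$ lies strictly between them.

The \emph{block} of $x$ consists of the transactions that support exactly the itemsets indexed by $x$. It is nonempty if and only if $x\in\cL$ \citep[Section~4.4]{mvt}. Given weights on the transactions, let $e(x)$ be the weight of this block, and define the \emph{cumulative} weight
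\begin{equation}\label{eq:zeta}
 c(x)=\sum_{y\in\cL,\ y\supseteq x}e(y).
\end{equation}
Cumulative weights are easy to obtain. With $I=\bigcup_{i\in x}X_i$, we have $c(x)=2^{N-|I|}$ for unit weights, and under an independence model $c(x)$ is the product of the probabilities of the items in $I$. Our task is to recover $e$ from $c$. For $\cY\subseteq\cL$, we write $c_\cY(x)$ for the sum in Eq.~\ref{eq:zeta} restricted to $y\in\cY$.

The number of blocks is $v=|\cL|$. The sets $\cl(\{i\})$ are distinct, so $k\le v\le2^k$. We assume these inequalities and $k\ge4$ throughout. Beyond this, our upper bounds use only that $\cL$ is a closure system on $[k]$ with \emph{at most} $v$ members. In particular, they hold for every lattice with $v$ elements and $k$ join-irreducibles.

Like \citet{mvt}, we assume that the list of blocks is given. A \emph{step} is an arithmetic operation, a dictionary access, a closure, or a basic operation on subsets of $[k]$ (union, intersection, difference, comparison, size, or extracting an element). \qie{} takes $\Theta(vk)$ steps. Charging $O(\log v)$ per dictionary access, as they do, multiplies their step bound and ours by the same factor.

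\begin{example}
Our running example is $\cC=\{ab,bc,ac,cd\}$ over four items. Writing index sets as strings, we have
\[
 \cL=\{\emptyset,1,2,3,4,24,34,123,1234\}.
\]
For unit weights, the cumulative weights in this order are $16,4,4,4,4,2,2,2,1$, and the block sizes are $7,2,1,1,1,1,1,1,1$.
\end{example}

\section{Computing Block Weights from Sums}\label{sec:model}

It is easier to design a program that computes $c$ from $e$ than the other way around. Here we show that this is all we need, and we describe \qie{} in these terms.

\subsection{Addition Circuits}

\begin{definition}
An \emph{addition circuit} for $\cL$ is a sequence of nodes. The first nodes are the inputs $e(y)$, for $y\in\cL$. Every later node is a \emph{gate}, which adds two earlier nodes. For each $x\in\cL$, a designated output node equals $c(x)$ as a formal sum.
\end{definition}

We may delete gates on which no output depends. Since nothing cancels, each node is then the sum of $e(y)$ over a nonempty family of sets $y$, which we call its \emph{terms}. The two operands of a gate have no term in common. If the output $c(x)$ depends on a node, then all terms of that node contain $x$.

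The next lemma is back substitution, carried out inside the circuit.

\begin{lemma}\label{lem:invert}
An addition circuit with $g$ gates can be turned, in $O(g+v)$ steps, into a program that computes $e$ from $c$ with at most $g$ additions and subtractions.
\end{lemma}

\begin{proof}
Process the members of $\cL$ by nonincreasing size. We maintain that we know the value of every node whose terms have all been processed.

Let $x$ be next. Exactly one path leads from the input $e(x)$ to the output $c(x)$, and we are given the value at its end. Let $u=u'+u''$ be a gate on this path, with $u'$ its predecessor on the path. The terms of $u''$ are proper supersets of $x$, so $u''$ is known, and we obtain $u'=u-u''$. Walking back in this way gives every node of the path, including $e(x)$. We then evaluate by addition, in circuit order, all other gates that have $x$ as their last processed term.

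Every gate causes one operation, in the round of its last term. The last terms are found in one sweep through the circuit, after which the gates can be bucketed by round.
\end{proof}

Conversely, suppose a program turns a table holding $c$ into one holding $e$, for all inputs, by repeatedly subtracting one entry from another. Running it backwards gives an addition circuit of the same size. Lower bounds on addition circuits therefore apply to all such programs.

\subsection{Quick Inclusion-Exclusion}

For $0\le m\le k$, group the members $y$ of $\cL$ by $y\cap[m]$. We call the groups the \emph{$m$-classes}. Let $c_m(x)=c_\cY(x)$, where $\cY$ is the $m$-class of $x$. Then $c_0=c$ and $c_k=e$.

A pair $(x,i)$ with $x\in\cL$ and $i\notin x$ is \emph{active} if $i$ is the smallest element of $\cl(x+i)\setminus x$. The following identity restates the correctness theorem of \citet{mvt}; see also \citet{bhk}.

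\begin{lemma}\label{lem:qie}
If $(x,i)$ is active, then $c_{i-1}(x)=c_i(x)+c_i(\cl(x+i))$. For all other $x\in\cL$ and $i\in[k]$, we have $c_{i-1}(x)=c_i(x)$.
\end{lemma}

\begin{proof}
If $i\in x$, the two sums have the same terms. Otherwise $c_{i-1}(x)-c_i(x)$ is the sum over those $y\supseteq x+i$ that agree with $x$ on $[i-1]$. Each such $y$ contains $x'=\cl(x+i)$. So there are none unless $x'$ agrees with $x$ on $[i-1]$, that is, unless $(x,i)$ is active. In that case they are exactly the terms of $c_i(x')$.
\end{proof}

\qie{} applies this identity for $i=1,\dots,k$, and performs one subtraction per active pair.

\section{Problem Statements}\label{sec:problem}

We distinguish two costs. If the weights are needed once, all the work matters.

\begin{problem}[Block Weights]\label{prb:time}
Given $\cC$, $\cL$, and the cumulative weights $c$, compute $e$ in as few steps as possible.
\end{problem}

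A circuit depends only on $\cL$. If we need the block weights for many weightings, as in Iterative Scaling with column margins, we can build it once, and then its size is what matters.

\begin{problem}[Smallest Circuits]\label{prb:size}
Determine the least number $A(v,k)$ such that every collection of at most $k$ itemsets with at most $v$ blocks has an addition circuit with at most $A(v,k)$ gates.
\end{problem}

For upper bounds we may assume that the ground set has exactly $k$ elements, since we can add dummy indices to every member of $\cL$. Lemma~\ref{lem:qie} gives $A(v,k)\le vk$.

\section{Computing Block Weights Faster}\label{sec:algo}

Both of our algorithms rest on one observation. After Quick Inclusion-Exclusion has handled a small random sample of the itemsets, the sets that still interact differ in only a few elements.

\subsection{Shuffling the Itemsets}

\begin{definition}
A family $\cY\subseteq\cL$ is \emph{$s$-narrow} with \emph{core} $h$ if every $y\in\cY$ satisfies $h\subseteq y$ and $|y\setminus h|\le s$. It is \emph{convex} if $x\subseteq w\subseteq y$ with $x,y\in\cY$ and $w\in\cL$ implies $w\in\cY$.
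\end{definition}

Every $m$-class is convex. The class of $y$ has the least member $\cl(y\cap[m])$, which we take as its core.

\begin{lemma}\label{lem:sample}
Let $s\ge1$ and $m=\min\{k,\lceil 3(k/s)\ln v\rceil\}$. If the itemsets are numbered uniformly at random, then with probability at least $1-1/v$ all $m$-classes are $s$-narrow.
\end{lemma}

\begin{proof}
This is trivial if $m=k$ or $s\ge k$. Otherwise, fix $h\subseteq y$ in $\cL$ with $|y\setminus h|>s$. These sets share a class only if the first $m$ itemsets all avoid $y\setminus h$. This has probability at most $(1-s/k)^m\le v^{-3}$, and there are at most $v^2$ pairs.
\end{proof}

\begin{theorem}\label{thm:shuffle}
If the itemsets are numbered uniformly at random, the expected number of subtractions performed by \qie{} is $O(vk\log\log v/\log k)$. In particular,
\[
 A(v,k)=O\Bigl(vk\,\frac{\log\log v}{\log k}\Bigr).
\]
\end{theorem}

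\begin{proof}
Put
\[
 s=\lceil\ln v\,\log k\rceil,\qquad r=\Bigl\lfloor\frac{\log k}{2\log(s+1)}\Bigr\rfloor,
\]
and take $m\le 3k/\log k+1$ from Lemma~\ref{lem:sample}. For a pair $(x,i)$ with $i\notin x$, write $y=\cl(x+i)$. We count three kinds of active pairs.

First, consider pairs with $|y\setminus x|>r$. A fixed pair is active when its itemset is placed first among those of $y\setminus x$, which has probability $1/|y\setminus x|$. The expected number of active pairs of this kind is thus at most $vk/(r+1)$.

Second, at most $vm$ active pairs have $i\le m$.

Each remaining active pair has $|y\setminus x|\le r$ and $\min(y\setminus x)=i>m$. Hence $x$ lies in the $m$-class of $y$, and $y\setminus x\subseteq y\setminus h$, where $h$ is the core of that class. The pair is determined by $y$ and $y\setminus x$. If all classes are $s$-narrow, this leaves at most $(s+1)^r\le\sqrt k$ pairs for each $y$. Otherwise, which happens with probability at most $1/v$, there are at most $vk$ pairs.

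The expected total is therefore at most
\[
 \frac{2vk\log(s+1)}{\log k}+vm+v\sqrt k+k .
\]
Since $k\le v$, we have $\log(s+1)=O(\log\log v)$, and the theorem follows.
\end{proof}

Finding the active pairs still takes $O(vk)$ steps, so Theorem~\ref{thm:shuffle} addresses Problem~\ref{prb:size}. To gain a power of $k$, and to gain it for Problem~\ref{prb:time} too, we stop after the sample and treat the classes differently.

\subsection{Peeling Off Frequent Subsets}

Write $\cP[i]=\{y\in\cP\mid i\in y\}$. If $i\in x$, then $c_\cP(x)=c_{\cP[i]}(x)$. In a narrow family, passing to the subfamilies $\cP[i]$ with $i$ outside the core makes only a few copies of each set. However, it only helps if these subfamilies are small. We arrange this by first removing the members that share a frequent subset, as shown in Algorithm~\ref{alg:peel}.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{$\peel(z,\cP)$, with threshold $n$}\label{alg:peel}
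\Input{set $z$, list $\cP$ of all unassigned members of $\cY$ containing $z$, with $|\cP|>n$}
build the lists $\cP[i]$ for all $i\in(\bigcup\cP)\setminus z$\;
\ForEach{such $i$}{
 delete the assigned members from $\cP[i]$\;
 \lIf{$|\cP[i]|>n$}{$\peel(z+i,\cP[i])$}
}
\If{more than $n$ members of $\cP$ are unassigned}{
 assign them to a new part with header $z$\;
}
\end{algorithm}

\begin{lemma}\label{lem:peel}
Let $\cY$ be $s$-narrow with core $h$, and let $s,n\ge1$. In $O(s^2|\cY|)$ steps we can partition $\cY$ into parts $\cP_1,\dots,\cP_b$ with headers $z_1,\dots,z_b\supseteq h$, and a remainder $\cR$, such that
\begin{enumerate}
\item $\cP_a$ consists of the members of $\cY$ that contain $z_a$ but none of $z_1,\dots,z_{a-1}$;
\item $b\le|\cY|/n$ and $|\cR|\le n$;
\item $|\cP_a[i]|\le n$ for every $i\notin z_a$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $|\cY|\le n$, take $\cR=\cY$. Otherwise call $\peel(h,\cY)$, number the parts in order of creation, and let $\cR$ hold the members left unassigned.

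A new part takes all unassigned members that contain its header, which gives (1). When $\peel(z,\cP)$ returns, at most $n$ unassigned members contain $z$. For $z=h$ this gives $|\cR|\le n$, and since every part has more than $n$ members, (2) follows. Likewise, once the loop has handled $i$, at most $n$ unassigned members contain $z+i$. This gives (3).

Apart from its recursive calls, a call takes $O(s|\cP|)$ steps. Let $\rho$ be the number of members assigned during the call, recursion included. The call starts with more than $n$ unassigned members containing $z$, and ends with at most $n$. So at least one part is created, whence $\rho>n$ and $|\cP|\le\rho+n<2\rho$. The recursion has depth at most $s+1$, so each member is counted in $\rho$ by at most $s+1$ calls. The total is $O(s^2|\cY|)$.
\end{proof}

\begin{definition}
Fix $s\ge1$. A \emph{task} is a pair $(\cY,\cQ)$, where $\cY$ is convex and $s$-narrow with a given core, and $\cQ\subseteq\cY$. Its \emph{size} is $|\cY|$, and the members of $\cQ$ are its \emph{queries}. To \emph{solve} it is to provide a circuit node for $c_\cY(x)$, for every query $x$.
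\end{definition}

\begin{lemma}\label{lem:round}
Given $n\ge1$, a task $(\cY,\cQ)$ can be reduced to subtasks of size at most $n$, with total size at most $s|\cY|$ and with at most $|\cY|$ queries in total. The reduction takes
\[
 O\bigl(|\cQ|\,|\cY|/n+s^2|\cY|\bigr)
\]
steps, including the creation of its gates.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:peel}. The families $\cP_a[i]$ and $\cR$ are obtained from $\cY$ by requiring or forbidding certain subsets. Both kinds of condition preserve convexity and narrowness.

For $x\in\cY$, let $x_a=\cl(x\cup z_a)$. A member $y$ of $\cP_a$ contains $x$ if and only if it contains $x_a$. Suppose such a $y$ exists. Then $x\subseteq x_a\subseteq y$, so $x_a\in\cY$ by convexity. Moreover, $x_a$ contains $z_a$, and as a subset of $y$ it contains no earlier header. Hence $x_a\in\cP_a$. Similarly, if a member of $\cR$ contains $x$, then $x$ contains no header, and so $x\in\cR$. Therefore
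\begin{equation}\label{eq:split}
 c_\cY(x)=\sum_{a:\ x_a\in\cP_a}c_{\cP_a}(x_a)\;+\;
 \begin{cases}c_\cR(x)&\text{if }x\in\cR,\\0&\text{otherwise.}\end{cases}
\end{equation}
This takes at most $b\le|\cY|/n$ gates and $O(b+1)$ steps per query.

The values $c_\cR(x)$ come from the subtask $(\cR,\cR)$. It remains to provide $c_{\cP_a}(w)$ for every $a$ and every $w\in\cP_a$. If $w=z_a$, we add up all of $\cP_a$, which takes at most $|\cY|$ gates over all parts. Otherwise we choose one $i\in w\setminus z_a$ and make $w$ a query of the subtask with family $\cP_a[i]$. This is correct because $c_{\cP_a}(w)=c_{\cP_a[i]}(w)$. Subtasks without queries are dropped.

All subtasks have size at most $n$ by Lemma~\ref{lem:peel}. A member of $\cR$ occurs in one of them, and a member $y$ of $\cP_a$ occurs in at most $|y\setminus z_a|\le s$. Each member of $\cY$ is a query at most once.
\end{proof}

\begin{example}
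In the running example, the sets without index 1 form the $1$-class $\cY=\{\emptyset,2,3,4,24,34\}$, which is $2$-narrow. Take $n=2$. Only index 4 occurs more than twice, so we obtain $\cP_1=\{4,24,34\}$ with header $4$, and then $\cP_2=\{\emptyset,2,3\}$ with header $\emptyset$. Eq.~\ref{eq:split} gives, for instance, $c_\cY(2)=c_{\cP_1}(24)+c_{\cP_2}(2)$.
\end{example}

\subsection{Computational Complexity}

Each application of Lemma~\ref{lem:round} multiplies the total size by at most $s$, but can shrink the individual tasks by a much larger factor. After a few rounds they are small enough to be solved directly.

Given an integer $q\ge4$, we set $s=k^{1/q}$ and $J=q-2$, and define thresholds by
\begin{equation}\label{eq:thresholds}
 n_J=s^2,\qquad n_j=s^{q-j}\,n_{j+1}\quad(1\le j<J),\qquad n_0=s^{q-1}n_1 .
\end{equation}
The complete procedure is Algorithm~\ref{alg:main}.

\begin{algorithm}[ht]
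\DontPrintSemicolon
\caption{$\pbs(\cC,\cL,c,q)$}\label{alg:main}
\Input{collection $\cC$, closed sets $\cL$, cumulative weights $c$, integer $q\ge4$ with $v\le k^{q/2}$}
\Output{block weights $e$}
\lIf{$q>\log k$}{\Return the result of \qie{}}
$s\leftarrow k^{1/q}$, and $m\leftarrow\min\{k,\lceil3(k/s)\ln v\rceil\}$\;
renumber the itemsets at random until all $m$-classes are $s$-narrow\;
create the task $(\cY,\cY)$ for every $m$-class $\cY$\;
\For{$j=0,\dots,J-1$}{
 replace every task by its subtasks from Lemma~\ref{lem:round}, with $n=n_{j+1}$\;
}
solve every remaining query by scanning the family of its task\;
add the gates of Lemma~\ref{lem:qie} for $i=m,\dots,1$\;
invert the circuit by Lemma~\ref{lem:invert}, and apply the resulting program to $c$\;
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $q\ge4$ be an integer with $v\le k^{q/2}$. Then \pbs{} always computes the block weights correctly, and its expected number of steps is
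\[
 O\bigl(v\,k^{1-1/q}\log v\bigr),
\]
with an absolute constant. The number of gates of its circuit always satisfies the same bound. In particular, for $v\le k^t$ with an integer $t\ge2$, the cost is $O(vk^{1-1/(2t)}\log v)$.
\end{theorem}

\begin{proof}
Write $d=s^{q-1}=k^{1-1/q}$. If $q>\log k$, then $d>k/2$ and \qie{} meets the bound. So assume $q\le\log k\le\log v$.

The initial tasks ask for $c_m(x)$ for all $x\in\cL$. Lemma~\ref{lem:round} and the final scans solve them, and Lemma~\ref{lem:qie} turns $c_m$ into $c_0=c$. We thus obtain an addition circuit, and correctness follows from Lemma~\ref{lem:invert}.

Drawing a numbering and checking $|y\setminus\cl(y\cap[m])|\le s$ for all $y$ takes $O(v)$ steps. By Lemma~\ref{lem:sample}, fewer than two attempts are needed in expectation. The gates of Lemma~\ref{lem:qie} take $O(vm)=O(vd\log v)$ steps.

By Eq.~\ref{eq:thresholds}, $n_0=s^E$ with
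\[
 E=(q-1)+\sum_{l=2}^{q-1}l=\frac{q^2+q-4}{2}\ge\frac{q^2}{2}.
\]
Hence $n_0\ge k^{q/2}\ge v$. By induction and Lemma~\ref{lem:round}, the tasks present after $j$ rounds each have size at most $n_j$, have total size at most $vs^j$, and have at most $M_j$ queries in total, where
\[
 M_0=v,\qquad M_j=vs^{j-1}\quad(j\ge1).
\]
The thresholds satisfy $M_jn_j/n_{j+1}=vd$ for all $0\le j<J$. Since also $j+2\le q-1$, the round with index $j$ takes
\[
 O\bigl(M_jn_j/n_{j+1}+vs^{j+2}\bigr)=O(vd)
\]
steps. The final scans take $O(M_Jn_J)=O(vs^{q-3}s^2)=O(vd)$ steps. As there are fewer than $q\le\log v$ rounds, the circuit is built in $O(vd\log v)$ steps once the numbering is fixed. This also bounds its number of gates, and hence the cost of inverting and running it.
\end{proof}

For example, with $v=k^2$ blocks we take $q=4$. Two rounds shrink the tasks from size $k^2$ to $k^{5/4}$ and then to $k^{1/2}$. The total is $O(k^{11/4}\log k)$ steps, compared with $\Theta(k^3)$ for \qie{}.

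\section{Bounding the Savings}\label{sec:lower}

Next, we ask how much more could be saved. Our tool is the following known bound, whose short proof we include.

\begin{lemma}[\citealp{kennes}]\label{lem:kennes}
An addition circuit for $\cL$ has at least as many gates as $\cL$ has covering pairs.
\end{lemma}

\begin{proof}
Label each gate with the intersection of its terms. Fix $x\in\cL$. The nodes on which $c(x)$ depends form a binary tree, and in this tree the parent of a gate with label $x$ also has label $x$. If the tree has $g$ gates with this label, removing them leaves $g+1$ subtrees. Among $x$ and the sets covering $x$, any two intersect in exactly $x$, so their inputs lie in different subtrees. Hence at most $g$ sets cover $x$. Summing over the labels proves the lemma.
\end{proof}

We therefore need collections that have few blocks, and yet many covering pairs per block. We construct two such families.

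\begin{theorem}\label{thm:lower}
The following bounds hold.
\begin{enumerate}
\item[(a)] For all sufficiently large $k$, all integers $2\le t\le k^{1/7}$, and all $v$ with $k^t\le v\le2^k$,
\[
 A(v,k)=\Omega\bigl(v\,k^{1-1/(t+1)}/t\bigr),
\]
with an absolute constant.
\item[(b)] For every fixed $\epsilon>0$, all sufficiently large $k$, and all $v$ with $(\log k)^{2+\epsilon}\le\log v\le k$,
\[
 A(v,k)=\Omega_\epsilon\Bigl(vk\,\frac{\log\log v}{\log k}\Bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The constructions are given in Appendix~\ref{app:lower}.
\end{proof}

\begin{corollary}[of Theorems~\ref{thm:shuffle}, \ref{thm:main}, and~\ref{thm:lower}]\label{cor:tight}
Let $k\to\infty$, with $k\le v\le2^k$.
\begin{enumerate}
\item If $\log v\ge(\log k)^{2+\epsilon}$, then $A(v,k)=\Theta_\epsilon(vk\log\log v/\log k)$.
\item $A(v,k)=o(vk)$ if and only if $\log v=k^{o(1)}$.
\item $A(v,k)\le vk^{1-\Omega(1)}$ if and only if $v=k^{O(1)}$.
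\end{enumerate}
\end{corollary}

\begin{proof}
Statement (1) combines Theorems~\ref{thm:shuffle} and~\ref{thm:lower}(b). The conditions in (2) and (3) are sufficient by Theorems~\ref{thm:shuffle} and~\ref{thm:main}. If $\log v\ge k^\gamma$ infinitely often for some $\gamma>0$, then Theorem~\ref{thm:lower}(b) gives $A(v,k)=\Omega(vk)$ for those $k$. If $\log v/\log k$ is unbounded, then Theorem~\ref{thm:lower}(a) applies infinitely often for every fixed $t$.
\end{proof}

The same bounds determine the factor that can be saved, up to a constant power, for all $v\ge k^2$.

\begin{corollary}
Let $k$ be sufficiently large and $k^2\le v\le2^k$. Then $S=vk/A(v,k)$ satisfies
\[
 \log(2S)=\Theta\Bigl(\frac{\log^2k}{\log v}+\log\frac{2\log k}{\log\log v}\Bigr).
\]
\end{corollary}

\begin{proof}
Call the two terms $\alpha$ and $\beta$. We have $S\ge1$ and $\beta\ge1$. If $\log v\le\log^3k$, then also $\log\log k=O(\beta)$.

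Theorem~\ref{thm:shuffle} gives $\log S\ge\beta-O(1)$, and so $\beta=O(\log(2S))$. If $\alpha\ge1$, then $\log\log v\le2\log\log k=O(\beta)$, and Theorem~\ref{thm:main} with $q=\lceil2\log v/\log k\rceil$ gives $\log S\ge\alpha/3-O(\beta)$. If $\alpha<1$, then $\alpha<\beta$. In both cases $\alpha+\beta=O(\log(2S))$.

Conversely, if $\log v\ge\log^3k$, then Theorem~\ref{thm:lower}(b) gives $\log S\le\beta+O(1)$. Otherwise Theorem~\ref{thm:lower}(a) with $t=\lfloor\log v/\log k\rfloor\le\log^2k$ gives $\log S\le\alpha+\log t+O(1)=O(\alpha+\beta)$.
\end{proof}

For $v=k^t$, a gap remains between the exponents $1-1/(t+1)$ and $1-1/(2t)$. For covering pairs we can close it.

\begin{theorem}\label{thm:covers}
Fix an integer $t\ge2$. If $v\le k^t$, then $\cL$ has $O_t(vk^{1-1/(t+1)})$ covering pairs. For $v=k^t$, this order is attained by a collection of at most $k$ itemsets with at most $v$ blocks.
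\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{app:covers}.
\end{proof}

\section{Discussion}\label{sec:discussion}

Our programs are exact, and depend only on the itemset collection. They can therefore replace \qie{} wherever \textsc{mtv} calls it, including the weighted calls that handle column and row margins. They can also be applied separately to groups of itemsets that share no items.

The gains are asymptotic, and we have not evaluated them experimentally. The factor $k^{1/(2t)}/\log v$ exceeds one only for large $k$, so we do not expect peeling to help on the small groups used in the experiments of \citet{mvt}. Shuffling, in contrast, requires no change to the algorithm.

The lower bounds concern addition circuits that work for all weights. They do not rule out faster algorithms that use cancellation, as is possible on subspace and subset lattices, or that exploit the product form of the cumulative weights. Our hard collections also use many items, and better bounds may hold when $N$ is small.

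The main open question is the exponent for $v=k^t$. By Theorem~\ref{thm:covers}, counting covering pairs cannot improve our lower bound. Combined with the result of \citet{kkw} that one operation per covering pair suffices on semimodular lattices, that theorem gives $O_t(vk^{1-1/(t+1)})$ operations for such lattices. For general lattices, our loss comes from the sets $x_a$ in Eq.~\ref{eq:split}. They become new queries in every round, which forces later rounds to shrink the tasks by smaller factors. We do not know whether this can be avoided.

\section{Conclusion}\label{sec:conclusion}

We showed that the $O(vk)$ bound for computing block sizes, and for M\"obius inversion on lattices, can be improved for every instance with $\log v=k^{o(1)}$. A random order of the itemsets gives $O(vk\log\log v/\log k)$ subtractions, which is optimal in the addition circuit model once $\log v\ge(\log k)^{2+\epsilon}$. With at most $k^t$ blocks, \pbs{} reduces the total work to $O(vk^{1-1/(2t)}\log v)$ expected steps, and its saving in the exponent is within a factor of two of the best possible in that model.

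\appendix
\section*{APPENDIX}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We begin with a lemma that turns a closure system into an itemset collection of the required size.

\begin{lemma}\label{lem:realize}
Let $\cL_0$ be a closure system on at most $k/2$ points that contains the empty set and all singletons. Suppose that $|\cL_0|\le v\le2^{k/2}$, and that $\cL_0$ has at least $\delta|\cL_0|$ covering pairs. Then some collection of at most $k$ itemsets has at most $v$ blocks and at least $\delta v/2$ covering pairs. In particular, $A(v,k)\ge\delta v/2$.
\end{lemma}

\begin{proof}
Add $l=\lfloor\log(v/|\cL_0|)\rfloor\le k/2$ new points. Let $\cL$ consist of the unions of a member of $\cL_0$ with any set of new points. This is a closure system with $v/2<|\cL|\le v$. Each covering pair of $\cL_0$ gives $2^l$ covering pairs of $\cL$, so there are at least $\delta|\cL|$.

Take one item for each $y\in\cL$, and for each point $i$ the itemset $X_i=\{y\in\cL\mid i\notin y\}$. These itemsets are nonempty and distinct, since $\cL$ contains the empty set and the singletons. Now $X_i\subseteq\bigcup_{j\in g}X_j$ holds if and only if every $y\in\cL$ that contains $g$ also contains $i$. So the closed sets of this collection are exactly the members of $\cL$. The last claim follows from Lemma~\ref{lem:kennes}.
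\end{proof}

If $v>2^{k/2}$, take $l=\lfloor\log v\rfloor$ disjoint nonempty itemsets. They give $2^l\le v$ blocks and $l2^{l-1}=\Omega(vk)$ covering pairs, which proves both parts. From now on we assume $v\le2^{k/2}$.

\begin{proof}[Proof of part (a)]
Let $w=t\lceil k^{1/(t+1)}\rceil$. Then
\[
 2t\le w\le2tk^{1/(t+1)}\le2k^{10/21},
\]
so $4w^2\le k$ for large $k$. By Bertrand's postulate, there is a prime $p$ with $k/(4w)<p\le k/(2w)$. As $p>w$, we may regard $[w]$ as a subset of the field $\mathbb F_p$.

The points are the $wp\le k/2$ elements of $[w]\times\mathbb F_p$. Let $\cL_0$ consist of
\begin{itemize}
\item the graphs of all partial functions from $[w]$ to $\mathbb F_p$ defined on at most $t$ arguments,
\item the graphs over $[w]$ of all polynomials of degree at most $t$, and
\item the set of all points.
\end{itemize}
Two different polynomials of degree at most $t$ agree on at most $t$ arguments. Hence their graphs are distinct, and $\cL_0$ is a closure system. It contains the empty set and the singletons.

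There are $B=\binom wt p^t$ graphs with exactly $t$ points. Each lies in exactly $p$ polynomial graphs, and each of these covers it. So there are at least $pB$ covering pairs.

Since $w\ge2t$, the number of partial functions is at most $\binom wt\sum_{j\le t}p^j\le2B$. Furthermore,
\[
 \binom wt\ge(w/t)^t\ge k^{t/(t+1)}\ge k/w\ge p,
\]
so the number of polynomials is $p^{t+1}\le B$. Therefore
\[
 |\cL_0|\le4B\le4(k/2)^t/t!\le k^t\le v.
\]
Lemma~\ref{lem:realize} now applies with $\delta=p/4\ge k^{1-1/(t+1)}/(32t)$.
\end{proof}

For large $t$ this construction loses too much, because a new point can only be added at an unused argument, and every cover fills all such arguments. In the next construction each cover adds only a few points.

\begin{proof}[Proof of part (b)]
Put
\[
 u=\Bigl\lfloor\min\Bigl\{\frac{\log v}{2\log^2k},\,k^{1/4}\Bigr\}\Bigr\rfloor,
 \qquad r=\Bigl\lceil\frac{\log k}{\log(u/2)}\Bigr\rceil .
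\]
We have $\log v/\log^2k\ge(\log v)^{\epsilon/(2+\epsilon)}$ and $k^{1/4}\ge(\log v)^{1/4}$. For large $k$, it follows that $u\ge8$ and $\log(u/2)=\Omega_\epsilon(\log\log v)$. Hence
\begin{equation}\label{eq:r}
 r\le\log k\qquad\text{and}\qquad r=O_\epsilon(\log k/\log\log v).
\end{equation}
Choose a prime $p$ with $k/(4r)<p\le k/(2r)$. Since $u\le k^{1/4}$, we have $p\ge4u(u+r)$ for large $k$.

The points are the $rp\le k/2$ elements of $[r]\times\mathbb F_p$. We write a set of points as a tuple $x=(x^1,\dots,x^r)$ of subsets of $\mathbb F_p$, its \emph{rows}. Call $x$ \emph{low} if every row has at most $u$ elements. For $\sigma\in\mathbb F_p$, call $x$ \emph{$\sigma$-high} if it is not low, and every row either has at most $u-1$ elements, or has exactly $u+1$ elements with sum $\sigma$. Let $\cL_0$ consist of the low sets, the high sets for all $\sigma$, and the set of all points. It contains the empty set and the singletons.

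\emph{Closure under intersection.} A subset of a low set is low. Suppose the intersection of two high sets is not low. Then they share a row with $u+1$ elements, so both are $\sigma$-high for the same $\sigma$. Two different sets with $u+1$ elements and the same sum cannot differ by the exchange of a single element, so they have at most $u-1$ elements in common. Hence the intersection is again $\sigma$-high.

\emph{Covering pairs.} Let $x$ be one of the $B=\binom pu^r$ sets whose rows all have exactly $u$ elements. Given $\sigma$, let $a_j=\sigma-\sum_{a\in x^j}a$. For all but at most $ru\le p/2$ values of $\sigma$, we have $a_j\notin x^j$ for every $j$. Adding $a_j$ to row $j$, for every $j$, then gives a $\sigma$-high set $y_\sigma$. Any $y\in\cL_0$ with $x\subsetneq y\subseteq y_\sigma$ is high and has no row with fewer than $u$ elements. So all its rows have $u+1$ elements, and $y=y_\sigma$. Thus $y_\sigma$ covers $x$. Different $\sigma$ give different sets, so there are at least $pB/2$ covering pairs.

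\emph{Size.} For $1\le j\le u$ we have
\[
 \binom p{j-1}\Big/\binom pj\le\frac u{p-u}\le\frac1{2(u+r)},
 \qquad\text{and hence}\qquad
 \sum_{j<u}\binom pj\le\frac1{u+r}\binom pu .
\]
So there are at most $(1+1/r)^rB\le3B$ low sets. A set with $u$ elements extends in at most one way to a set with $u+1$ elements and sum $\sigma$, so there are at most $\binom pu/(u+1)$ sets of the latter kind. The number of high sets is therefore at most $p\,(2/u)^rB\le B$, where we use $(u/2)^r\ge k\ge p$. Altogether,
\[
 |\cL_0|\le5B\le5k^{ur}\le5\cdot2^{u\log^2k}\le5\sqrt v\le v .
\]
Lemma~\ref{lem:realize} applies with $\delta=p/10\ge k/(40r)$, and Eq.~\ref{eq:r} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:covers}}\label{app:covers}

\begin{proof}
The order is attained by the construction for Theorem~\ref{thm:lower}(a). For the upper bound, put $s=k^{1/t}$ and $d=k^{t/(t+1)}$. By Lemma~\ref{lem:sample}, there is a numbering for which all $m$-classes are $s$-narrow, where $m=O(k^{1-1/t}\log v)=O_t(d)$. If $y$ covers $x$ and they lie in different classes, then $y=\cl(x+i)$ for some $i\le m$. There are at most $vm$ such pairs.

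Say that a covering pair $x\subsetneq y$ \emph{belongs} to a task $(\cY,\cQ)$ if $x\in\cQ$ and $y\in\cY$. Every pair not yet counted belongs to a task $(\cY,\cY)$, with $\cY$ a class. Let $n_j=k^t/d^j$, so that $n_0\ge v$ and $n_t=d$. For $j=0,\dots,t-1$, split all tasks as in Lemma~\ref{lem:round} with $n=n_{j+1}$, but keep a set as a query of a subtask only if it was a query of the parent task. After $j$ rounds, each task has size at most $n_j$, the total size is at most $vs^j$, and there are at most $v$ queries.

Consider a pair $x\subsetneq y$ that belongs to a task split in the round with index $j$. There are three cases.
\begin{enumerate}
\item We have $y\in\cP_a$ and $x\notin\cP_a$. The proof of Lemma~\ref{lem:round} shows that $x_a\in\cP_a$, so $x\subsetneq x_a\subseteq y$ and hence $y=x_a$. A task has at most $n_j/n_{j+1}=d$ parts, so the round has at most $vd$ such pairs.
\item We have $y\in\cP_a$ and $x=z_a$. The number of such pairs in the round is at most the total size, which is at most $vs^{t-1}\le vd$.
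\item Otherwise, either $y\in\cR$, and then $x\in\cR$, or both sets lie in some $\cP_a$ and $x\ne z_a$. In both situations the pair belongs to the subtask that receives $x$ as a query.
\end{enumerate}
After $t$ rounds, at most $vn_t=vd$ pairs belong to the remaining tasks. The total is at most $vm+(2t+1)vd=O_t(vd)$.
\end{proof}

\end{document}
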